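## THE CONVERGENCE RADIUS OF NEWTON–GMRES METHODS AND A ONE-SIDED CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the local convergence, in the Euclidean norm, of inexact Newton methods whose steps are computed by GMRES with a fixed scaling. For a Lipschitz continuous Jacobian and forcing terms at most $\theta<1/2$, the worst-case radius of convergence has the order of the classical radius of Newton's method divided by $1+\min\{\gamma,\theta\kappa\}$. Here $\kappa$ is the condition number of the scaled Jacobian at the solution, and $\gamma$ is a one-sided condition number which vanishes when the symmetric part of this matrix is positive semidefinite. Thus, if the scaled system is monotone, a constant forcing term preserves Newton's radius up to a factor independent of conditioning and dimension. For symmetric or sectorial scaled Jacobians this holds with any $\theta<1$. For monotone systems and residual tolerances decreasing with a ratio below $1/2$, an affine invariant Lipschitz condition suffices, and the result extends to Hilbert space with a derivative that is merely injective. The constants in the convergence theorems are not explicit.

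2020 *Mathematics Subject Classification.* Primary 65H10; Secondary 65F10, 65J15.

*Key words and phrases.* Inexact Newton methods, GMRES, forcing terms, radius of convergence, monotone equations, numerical range.

### 1. INTRODUCTION

Our subject is the iterative solution of

$$F(x)=0, \tag{1}$$

where $F$ maps an open subset of $\mathbb R^N$ into $\mathbb R^N$, near a solution $x^*$ at which the Jacobian $F'(x^*)$ is nonsingular. An inexact Newton method with scaled residual control reads as follows.

*For $k=0,1,\dots$, as long as $F(x_k)\ne0$,*

*choose a step $s_k$ such that*

$$\|P_k(F(x_k)+F'(x_k)s_k)\|\le\theta_k\|P_kF(x_k)\|, \tag{2}$$

*and put $x_{k+1}=x_k+s_k$.*

The nonsingular matrices $P_k$ are scalings, or left preconditioners, and the numbers $\theta_k\in[0,1)$ are the forcing terms.

For $P_k=I$ and $\sup\theta_k<1$, local linear convergence in the norm $\|F'(x^*)\,\cdot\,\|$ is proved in [1]. This leaves the error itself free to grow by a factor comparable to the condition number of the Jacobian, which is large in applications such as stiff differential equations ([2]). Morini [3] obtained linear convergence in an arbitrary norm, with a radius that reduces to that of Newton's method for vanishing residuals, provided that $\theta_k\operatorname{cond}(P_kF'(x_k))$ stays uniformly below one. The affine invariant control of [4] is the case $P_k=F'(x_k)^{-1}$. It is remarked in [3] that this inverse proportionality may ask too much for ill-conditioned matrices. Later refinements, such as [5] and [6], weaken the Lipschitz hypothesis but keep the restriction. Indeed, if nothing is known about the step except (2), the radius does shrink when the product is large (Example 2.1).

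In practice the step comes from a Krylov solver, very often GMRES ([7]), and one would like to know whether conditioning really harms that process. Analyses of Newton–GMRES methods such as [8] and [9] rely on residual norms or on the norm of [1]. Convergence independent of conditioning is known, under a condition of tangential cone type, when conjugate gradients are applied to the normal equations ([10]). There the inner iteration reduces the error monotonically. GMRES lacks this property, even for monotone systems. Nor would a bound on the growth in one outer step settle the matter, since such growth could be compounded over a number of steps that increases with the condition number.

In this paper we show that, for a fixed scaling $P$ and the Euclidean norm, Newton–GMRES methods are governed by the one-sided condition number

$$\gamma=\|A^{-1}\|\max\Big\{0,\,-\lambda_{\min}\Big(\frac{A+A^T}2\Big)\Big\},\qquad A=PF'(x^*). \tag{3}$$

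It never exceeds $\kappa=\operatorname{cond}(A)$, and it is zero if $PF$ is monotone. Let $L$ be a Lipschitz constant of $PF'$, let $\Lambda=L\|A^{-1}\|$, and let $\theta_k\le\theta<1/2$. With $\chi=1+\min\{\gamma,\theta\kappa\}$, we prove convergence from a ball whose radius has order $1/(\chi\Lambda)$. We also prove that over any number of steps the error grows at most by a factor of order $\chi$ (Theorem 4.2). Both orders are attained (Theorem 5.1).

A companion result needs only the affine invariant Lipschitz condition used in [3]. It assumes a one-sided bound on a neighbourhood of $x^*$, and that the right-hand sides of (2) decrease with a ratio below $1/2$ (Theorem 4.1). For monotone equations it remains true when the condition number is infinite (Corollary 4.1). In contrast, if the scalings vary freely, the inverse proportionality of [3] is necessary up to a constant, even with GMRES and monotone scaled systems (Theorem 5.2).

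We measure a residual polynomial by the scale on which it varies near the origin, and not by its degree, and we control this scale by the last residual but one. These ideas go back to Nemirovskii's analysis of conjugate gradients ([11]). His tools require symmetry. We replace them by a resolvent identity and classical estimates for the logarithmic integral ([12]), and we treat the accumulation over outer steps by a Liouville argument. The last argument uses compactness, so our constants are not explicit. The bound $1/2$ can be replaced by $1$ for symmetric or sectorial scaled Jacobians. We do not know whether this is possible for all monotone systems.

### 2. PRELIMINARIES

All norms are Euclidean or induced by the Euclidean norm, and arithmetic is exact. We assume that $F(x^*)=0$, that $F'(x^*)$ is nonsingular, and that $F$ is continuously differentiable on an open set containing $S=\{x:\|x-x^*\|\le\omega\}$. In this setting the result of [3] for inexact Newton methods is the following.

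**Theorem 2.1** ([3], Th. 3.1 and the remarks after it). *Suppose that $\|F'(x^*)^{-1}(F'(y)-F'(x))\|\le\Lambda^*\|y-x\|$ on $S$, and that $\theta_k\operatorname{cond}(P_kF'(x_k))\le\bar\nu<\nu<1$. If*

$$\|x_0-x^*\|<\min\Big\{\omega,\ \frac{2(1-\nu)}{(3-\nu)\Lambda^*}\Big\},$$

*then the iterates of (2) converge to $x^*$, and $\|x_{k+1}-x^*\|\le\nu\|x_k-x^*\|$ for large $k$.*

As $\nu\to0$ one recovers the radius $2/(3\Lambda^*)$ of Newton's method. With the classical constant $\Lambda$, the sharp radius is $2/(3\Lambda)$ ([13]). The next example shows that (2) alone cannot preserve the order of these radii when $\theta\kappa$ is large. Superscripts denote components.

**Example 2.1.** Let $P_k=I$, $\kappa\ge1$ and $F(x)=(x^{(1)}-\frac\Lambda2(x^{(1)})^2,\ \kappa x^{(2)})$, with $x^*=0$. The Jacobian is symmetric positive semidefinite for $\|x\|\le1/\Lambda$. Let $x_0=(0,\delta)$ with $\delta=2/(\theta\kappa\Lambda)$. The step $s_0=(2/\Lambda,-\delta)$ satisfies (2) with $\theta_0=\theta$, and it leads to the other zero of $F$.

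The $m$-th *GMRES iterate* for $Js=b$ is the vector $s\in\operatorname{span}\{b,Jb,\dots,J^{m-1}b\}$ that minimizes $\|b-Js\|$. The iterate of index zero is $0$, and no restarts are made within a solve. The residual $r=b-Js$ satisfies

$$\langle J^ib,r\rangle=0\quad(1\le i\le m),\qquad \langle b,r\rangle=\|r\|^2. \tag{4}$$

The iterates do not change if real data are regarded as complex, or if $J$ and $b$ are multiplied by the same nonzero number. By a *Newton–GMRES method* we mean (2) with $s_k$ a GMRES iterate for $P_kF'(x_k)s=-P_kF(x_k)$.

Let $W(J)=\{\langle Jv,v\rangle:\|v\|=1\}$ be the numerical range, taken over complex vectors.

**Definition 2.1.** A pair $(\Omega,\tau)$ is *admissible* in each of the following cases:

- (a) $\Omega=\{z:\operatorname{Re}z\ge0\}$ and $0<\tau<1/2$;
- (b) $\Omega$ is a closed sector $\{z:|\arg z|\le\alpha\}$, with $0<\alpha<\pi/2$, and $0<\tau<1$;
- (c) $\Omega=\mathbb R$ and $0<\tau<1$.

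For a given $\Omega$ we put $\mu(J)=\sup\{\operatorname{dist}(w,\Omega):w\in W(J)\}$.

Clearly $\mu(J)\le\|J\|$ and $|\mu(J)-\mu(J')|\le\|J-J'\|$. In case (a), $\mu(J)$ is the positive part of the logarithmic norm of $-J$, and $\|A^{-1}\|\mu(A)$ is the number (3). In case (c), $\mu$ vanishes on all symmetric matrices, definite or not.

### 3. GMRES STEPS WITH DECREASING TOLERANCES

In this section operators are bounded and act on a complex Hilbert space, whose inner product is linear in the first argument. In case (c) we multiply all coefficient operators and right-hand sides by $i$, so that $\Omega$ becomes the imaginary axis. Thus $\Omega$ always lies in the closed right half-plane. We write $R_J(z)=(J+z)^{-1}$ and use the standard bound

$$\|R_J(z)\|\le\frac1{\operatorname{dist}(-z,\Omega)-\mu(J)}, \tag{5}$$

valid when the denominator is positive. Note that $\operatorname{dist}(-z,\Omega)\ge\operatorname{Re}z$.

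For an entire function $f$ of exponential type we put

$$h^\pm(f)=\limsup_{x\to+\infty}x^{-1}\log|f(\pm x)|,$$

with $h^\pm(0)=-\infty$. We need three classical lemmata.

**Lemma 3.1** (von Neumann's inequality, [14]). *If $a>\mu(J)$ and $\varphi$ is bounded and holomorphic for $\operatorname{Re}\lambda>-a$, then $\|\varphi(J)\|\le\sup|\varphi|$.*

**Lemma 3.2** ([15], Chs. 5 and 6; [16], Chs. III and V). *Let $f$ and $g\not\equiv0$ be entire functions of exponential type.*

- (i) *$h^+(g)+h^-(g)\ge0$.*
- (ii) *If $f$ is bounded on a vertical line and $h^-(f)\le0$, then $f$ is bounded to the left of that line.*
- (iii) *If $g$ is polynomially bounded on a vertical line, then $h^+(fg)=h^+(f)+h^+(g)$.*

In (iii), $g$ belongs to the Cartwright class after a translation and a rotation. It therefore has completely regular growth, and indicators add when one factor has this property.

**Lemma 3.3** (cf. [12]). *There is an absolute constant $c$ such that every polynomial $Q$ satisfies*

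$$\log|Q(z)|\le c\,(1+|z|)\int_{-\infty}^\infty\frac{\log^+|Q(iy)|}{1+y^2}\,dy,\qquad z\in\mathbb C.$$

*Proof.* Poisson majorization in the two half-planes gives

$$\log^+|Q(\zeta)|\le\frac1\pi\int\frac{|\operatorname{Re}\zeta|}{|\zeta-iy|^2}\log^+|Q(iy)|\,dy,\qquad \operatorname{Re}\zeta\ne0.$$

Let $\rho=1+|z|$. On the disc $|\zeta|\le2\rho$ the kernel is at most $1/|\zeta-iy|$, and it is at most $8\rho/y^2$ if $|y|>4\rho$. Its area integral over this disc is therefore at most a constant times $\rho^3/(1+y^2)$. Now apply the sub-mean value inequality to $\log^+|Q|$ on the smaller disc $|\zeta-z|\le\rho$. $\square$

We first examine a single solve. None of the bounds below depends on the number of inner iterations or on $\|J\|$.

**Lemma 3.4.** *Let $s$ be the $m$-th GMRES iterate, $m\ge1$, for $Js=b$, where $b=Jd$. Put $e=d-s$, and let $\hat r$ be the residual of the iterate of index $m-1$. Assume that $M,a>0$ satisfy*

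$$\|d\|\le M,\qquad 2\mu(J)\le a\le\frac{\|\hat r\|}{16M}.$$

*Then $\|e\|\le832M$. Moreover, there are a scalar polynomial $p$ and a vector polynomial $q$ with the following properties, where $c$ is an absolute constant.*

- (i) *$s=-Jq(0)$, and $R_J(z)e=p(z)R_J(z)d+q(z)$ whenever $J+z$ is invertible.*
- (ii) *$|p(z)|\le\exp(c|z|/a)$ and $\|q(z)\|\le c\,(M/a)\exp(c|z|/a)$ for all $z\in\mathbb C$.*
- (iii) *The function*

$$D(z)=1-z\,\frac{\langle d-zR_J(z)d,\hat r\rangle}{\|\hat r\|^2} \tag{6}$$

*satisfies $|D(2a)|\ge1/4$. If $Q=p$, or $Q=(a/M)\langle q,v\rangle$ with $\|v\|=1$, then*

$$|D(z)|\le c|z/a|^2,\qquad |Q(2a-\bar z)D(z)|\le c|z/a|^2,\qquad \operatorname{Re}z\ge a.$$

*Proof.* We have $e=p(-J)d$ for a polynomial $p$ of degree at most $m$ with $p(0)=1$. Put

$$u_z(\lambda)=\frac{p(-\lambda)-p(z)}{\lambda+z},\qquad q(z)=u_z(J)d.$$

The function $u_z(\lambda)$ is a polynomial in both variables, and (i) follows.

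Let $r=Je$, so that $\|r\|\le\|\hat r\|$. The degree of $u_z$ in $\lambda$ is at most $m-1$. Hence (4), applied to $\hat r$, gives

$$\langle R_J(z)r-p(z)R_J(z)b,\hat r\rangle=\langle u_z(J)b,\hat r\rangle=\frac{1-p(z)}z\|\hat r\|^2.$$

Since $R_J(z)b=d-zR_J(z)d$, this can be written as

$$p(z)D(z)=1-z\,\frac{\langle R_J(z)r,\hat r\rangle}{\|\hat r\|^2}. \tag{7}$$

For $\operatorname{Re}z\ge a$ we have $\|R_J(z)\|\le2/a$, and so (6) and (7) yield

$$|D(z)-1|\le\tfrac3{16}|z/a|^2,\qquad |p(z)D(z)|\le3|z/a|.$$

In particular $|D(2a)|\ge1/4$. The function $g(z)=a^2D(z)/(3z^2)$ therefore satisfies

$$|g|\le1\ \text{ and }\ |pg|\le1\ \text{ for }\operatorname{Re}z\ge a,\qquad |g(2a)|\ge1/48. \tag{8}$$

Let $Q$ be any polynomial with $|Qg|\le1$ on the line $\operatorname{Re}z=a$. The reflected polynomial $Q^\#(z)=\overline{Q(2a-\bar z)}$ has the same modulus as $Q$ on this line, and $Q^\#g$ grows at most polynomially. By the Phragmén–Lindelöf principle,

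$$|Q^\#(z)g(z)|\le1,\qquad \operatorname{Re}z\ge a. \tag{9}$$

Further, $\log^+|Q|\le-\log|g|$ on the line. Poisson majorization of $\log|g|$ at $2a$ gives

$$\frac1\pi\int\frac{\log^+|Q(a+iay)|}{1+y^2}\,dy\le\log48,$$

and Lemma 3.3, applied to $Q(a+a\zeta)$, shows that

$$|Q(z)|\le\exp\big(c(1+|z|/a)\big),\qquad z\in\mathbb C. \tag{10}$$

Take $Q=p$. Then (9) gives (iii) for $p$. The bound (10), together with $p(0)=1$ and Schwarz's lemma on $|z|\le a$, gives the first part of (ii).

To bound $e$, put

$$\varphi(\lambda)=\overline{g(2a+\bar\lambda)}\big/\overline{g(2a)},\qquad \psi(\lambda)=\frac{1-\varphi(\lambda)}\lambda .$$

For $\operatorname{Re}\lambda\ge-a$, (8) and (9) give $|\varphi(\lambda)|\le48$ and $|\varphi(\lambda)p(-\lambda)|\le48$. The maximum principle then gives $|\psi|\le49/a$. Since $e=\varphi(J)p(-J)d+\psi(J)r$, Lemma 3.1 yields

$$\|e\|\le48M+49\|r\|/a.$$

This holds in particular for the largest allowed value $a=\|\hat r\|/(16M)$, whence $\|e\|\le832M$.

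Finally, for any allowed $a$, (i) and (8) give $|\langle q(z),v\rangle g(z)|\le1666M/a$ for $\operatorname{Re}z\ge a$ and $\|v\|=1$. Applying (9) and (10) to $Q=a\langle q,v\rangle/(1666M)$ completes the proof. $\square$

We now consider $K\ge1$ successive solves, with slightly different operators. For $0\le k<K$ let

$$J_k=A(I+E_k),\qquad e_{k+1}=e_k-s_k, \tag{11}$$

where $s_k$ is a GMRES iterate, of index at least one, for $J_ks=J_kd_k$. Let $r_k$ be its residual and $\hat r_k$ the residual of the preceding inner iterate. We suppose that there are positive tolerances $t_k$ such that

$$\|r_k\|\le t_k\le\|\hat r_k\|\quad(0\le k<K),\qquad t_k\le\tau t_{k-1}\quad(1\le k<K). \tag{12}$$

**Theorem 3.1.** *For each admissible pair $(\Omega,\tau)$ there is an $\varepsilon\in(0,1/4]$, depending on nothing else, with the following property. Let (11) and (12) hold, let $M>0$ satisfy $\|e_k\|\le M$ for $0\le k\le K$, and put $a=t_{K-1}/M$. Assume that, for $0\le k<K$,*

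$$\|E_k\|\le\varepsilon,\qquad \|d_k-e_k\|\le\varepsilon M,\qquad \mu(A)\le\varepsilon a,\qquad \mu(J_k)\le\varepsilon a,$$

*and that $\|aR_A(a)e_0\|\le\varepsilon M$. Then $\|e_K\|\le M/2$.*

*Proof.* Suppose that there is a counterexample with $\varepsilon=1/n$ for every $n\ge64$. The space, the operators and $K$ depend on $n$, which we omit from the notation. Dividing the vectors by $M$ and the operators $A,J_k$ by $a$, we may take $M=a=1$.

We shift the indices so that they run from $-K$ to $0$. Then

$$\|e_0\|>\tfrac12,\qquad \|r_{-1}\|\le1,\qquad \|R_A(1)e_{-K}\|\le\tfrac1n,\qquad \|\hat r_k\|\ge\tau^{k+1}\quad(k<0).$$

Since $\|d_k\|\le2$, Lemma 3.4 applies to step $k$ with $M=2$ and with $a_k=\tau^{k+1}/32$, which does not depend on $n$. Let $p_k,q_k,D_k$ be the resulting functions. Below, $C$ denotes constants that depend only on $\tau$.

*Step 1: passage to the limit.* Along a subsequence, $K$ is constant or tends to infinity. We use a countable family of test sequences of unit vectors $v$, namely $e_0/\|e_0\|$ and the vectors $v_j=\hat r_j/\|\hat r_j\|$. For each of them put

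$$f_k(z)=\langle R_A(z)e_k,v\rangle,\qquad Q_k(z)=\langle q_k(z),v\rangle .$$

Let $G=\mathbb C\setminus(-\Omega)$, an open set that contains $\operatorname{Re}z>0$. By (5), Lemma 3.4 and a diagonal argument, we may assume that, for all $k$ and $v$, the functions $f_k,D_k$ converge locally uniformly on $G$ and $p_k,Q_k$ converge locally uniformly on $\mathbb C$. We may also assume that the bounded numbers $\langle e_k,v\rangle$ and $1/\|\hat r_k\|$ converge.

From now on $f_k,D_k,p_k,Q_k$ denote the limits. They inherit the estimates (ii) and (iii) of Lemma 3.4, and

$$|f_k(z)|\le1/\operatorname{dist}(-z,\Omega),\qquad z\in G. \tag{13}$$

For $z\in G$, the difference $R_A(z)-R_{J_k}(z)=AR_A(z)E_kR_{J_k}(z)$ tends to zero in norm, because $AR_A(z)=I-zR_A(z)$ stays bounded. Also $\|d_k-e_k\|\le1/n$, and $d_k-s_k$ differs from $e_{k+1}$ by the same vector $d_k-e_k$. Hence Lemma 3.4(i) becomes

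$$f_{k+1}=p_kf_k+Q_k\quad\text{on }G. \tag{14}$$

In the same way, (6) shows that for suitable constants $c_k,c_k'$,

$$D_k(z)=1+c_kz+c_k'z^2f_k(z),\quad\text{with }f_k\text{ formed from }v=v_k. \tag{15}$$

*Step 2: the functions $f_k$ are entire.* Before passing to the limit we have

$$e_k=e_{-K}+A\sum_{i<k}(I+E_i)q_i(0),$$

and by Lemma 3.4(ii) the sum has norm at most $C\tau^{|k|}$. Moreover,

$$R_A(z)e_{-K}=\big(I+(1-z)R_A(z)\big)R_A(1)e_{-K}$$

tends to zero in norm. Consequently

$$|f_k(z)|\le C\tau^{|k|}\big(1+|z|/\operatorname{dist}(-z,\Omega)\big),\qquad z\in G,$$

and $f_{-K}=0$ if $K$ is constant.

By Lemma 3.4(ii), any product of distinct factors $p_j(z)$ with $j<k$ has modulus at most $\exp(C\tau^{|k|}|z|)$. We may therefore iterate (14) backwards, which gives

$$f_k=\sum_{i<k}Q_i\prod_{i<j<k}p_j\quad\text{on all of }G.$$

The right-hand side converges locally uniformly on $\mathbb C$. It extends $f_k$ to an entire function with $|f_k(z)|\le C\exp(C\tau^{|k|}|z|)$. Taking the supremum over the test sequences, we obtain

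$$\ell_k:=\sup_v\max\{0,h^-(f_k)\}\le C\tau^{|k|}, \tag{16}$$

and $\ell_{-K}=0$ if $K$ is constant.

*Step 3: one solve at most doubles $\ell_k$.* By (15), $D_k$ extends to an entire function of exponential type with $h^-(D_k)\le\ell_k$. It does not vanish at $2a_k$, so Lemma 3.2(i) gives $-h^+(D_k)\le\ell_k$.

Let $Q$ be $p_k$ or any of the functions $Q_k$, and put $Q^\#(z)=\overline{Q(2a_k-\bar z)}$. By Lemma 3.4(iii), both $D_k$ and $Q^\#D_k$ are polynomially bounded for $\operatorname{Re}z\ge a_k$. Lemma 3.2(iii) now yields

$$h^-(Q)=h^+(Q^\#)=h^+(Q^\#D_k)-h^+(D_k)\le\ell_k.$$

Inserting this in (14), we find

$$\ell_{k+1}\le2\ell_k. \tag{17}$$

*Step 4: $f_0$ vanishes.* In case (a), (16) and (17) give $\ell_0\le C(2\tau)^{|k|}$ for all $k<0$ if $K\to\infty$, and $\ell_0\le2^K\ell_{-K}=0$ if $K$ is constant. Since $2\tau<1$, we have $h^-(f_0)\le0$ either way. In case (c) the same inequality follows from (13). In both cases $f_0$ is bounded for $\operatorname{Re}z\ge1$, and hence on $\mathbb C$ by Lemma 3.2(ii).

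In case (b), (13) shows that $f_0$ is bounded outside the sector $1-\Omega$ and on its boundary. The opening of this sector is less than $\pi$ and $f_0$ has exponential type. By the Phragmén–Lindelöf principle, $f_0$ is bounded inside as well.

Thus $f_0$ is constant in all cases, and (13) forces $f_0\equiv0$.

On the other hand, take $v=e_0/\|e_0\|$. The vector $e'=d_{-1}-s_{-1}$ satisfies $\|e'-e_0\|\le1/n$ and

$$xR_{J_{-1}}(x)e'=e'-R_{J_{-1}}(x)r_{-1},\qquad x\ge1.$$

In the limit this gives $|xf_0(x)|\ge\frac12-\frac1x$, a contradiction for $x>2$. $\square$

**Corollary 3.1.** *Let $\varepsilon$ be as in Theorem 3.1, and put $C_1=4000/\varepsilon^2$. Let (11) and (12) hold. Assume that, for some $\bar\mu\ge\mu(A)$ and all $0\le k<K$,*

$$\|E_k\|\le\varepsilon,\qquad \|d_k-e_k\|\le\varepsilon\|e_k\|,\qquad \mu(J_k)\le\bar\mu .$$

*If $t_{K-1}\ge C_1\bar\mu\|e_0\|$, then $\|e_k\|\le2\|e_0\|/\varepsilon$ for $0\le k\le K$.*

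*Proof.* Put $M_1=2\|e_0\|/\varepsilon$, which is positive by (12). Suppose that $k+1$ is the first index with $M:=\|e_{k+1}\|>M_1$. Then $\|d_k\|\le2M_1$ and $\|\hat r_k\|\ge t_k\ge2000\bar\mu M_1/\varepsilon$. Lemma 3.4 gives

$$M\le\|d_k-s_k\|+\|d_k-e_k\|\le1665M_1.$$

Hence $a=t_k/M$ satisfies $\bar\mu\le\varepsilon a$, and by (5) we have $\|aR_A(a)e_0\|\le2\|e_0\|\le\varepsilon M$. Theorem 3.1, applied to the first $k+1$ steps, gives $M\le M/2$, which is absurd. $\square$

### 4. NEWTON–GMRES METHODS WITH A FIXED SCALING

In this section $P_k=P$ for all $k$, and we write

$$A=PF'(x^*),\qquad \beta=\|A^{-1}\|,\qquad J_k=PF'(x_k),\qquad e_k=x^*-x_k,\qquad \delta=\|e_0\|.$$

First we assume only that

$$F'(x)=F'(x^*)(I+E(x)),\qquad \|E(x)\|\le\Lambda^*\|x-x^*\|,\qquad x\in S. \tag{18}$$

This follows from the affine invariant Lipschitz condition of Theorem 2.1.

**Theorem 4.1.** *Let $(\Omega,\tau)$ be admissible, let (18) hold, and put $\bar\gamma=\beta\sup_{x\in S}\mu(PF'(x))$. Let $s_k$ be the first GMRES iterate that satisfies (2), where $0\le\theta_k<1$ and*

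$$t_k:=\theta_k\|PF(x_k)\|\quad\text{satisfies}\quad t_k\le\tau t_{k-1},\qquad k\ge1. \tag{19}$$

*There is a constant $C$, depending only on $(\Omega,\tau)$, with the following property. If*

$$\|x_0-x^*\|\le\frac{\min\{\omega,1/\Lambda^*\}}{C(1+\bar\gamma)},$$

*then the iterates are well defined and converge to $x^*$, or reach it, and*

$$\|x_k-x^*\|\le C(1+\bar\gamma)\|x_j-x^*\|,\qquad 0\le j\le k.$$

*Proof.* Let $\varepsilon$ be as in Theorem 3.1, and let $B$ be the closed ball about $x^*$ of radius $\min\{\omega,\varepsilon/(2\Lambda^*)\}$. If $x_k\in B$, then

$$J_k=A(I+E_k),\qquad -PF(x_k)=A(I+\bar E_k)e_k,$$

where $E_k=E(x_k)$ and $\bar E_k=\int_0^1E(x^*-ue_k)\,du$. These have norms at most $\varepsilon/2$ and $\varepsilon/4$, respectively. In particular, $x^*$ is the only zero of $F$ in $B$. The Newton step $d_k=(I+E_k)^{-1}(I+\bar E_k)e_k$ satisfies

$$J_kd_k=-PF(x_k),\qquad \|d_k-e_k\|\le\varepsilon\|e_k\|. \tag{20}$$

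Since $J_k$ is nonsingular, the inner iteration terminates, and $\|r_k\|\le t_k<\|\hat r_k\|$. From $e_{k+1}=J_k^{-1}r_k+e_k-d_k$ we get

$$\|e_{k+1}\|\le2\beta t_k+\tfrac14\|e_k\|. \tag{21}$$

Put $\bar\mu=\bar\gamma/\beta$, $T=C_1\bar\mu\delta$ and

$$M_2=2\delta/\varepsilon+4\beta T\le4C_1(1+\bar\gamma)\delta.$$

With $C=8C_1/\varepsilon$, the number $M_2$ does not exceed the radius of $B$. Suppose that $\|e_k\|\le M_2$ for $k<K$. If $t_{K-1}>T$, Corollary 3.1 gives $\|e_K\|\le2\delta/\varepsilon$. If $t_{K-1}\le T$, (21) gives $\|e_K\|\le2\beta T+M_2/4$. In either case $\|e_K\|\le M_2$.

By induction all iterates lie in $B$, and convergence follows from (21) and $t_k\le\tau^kt_0$. The same argument, applied to the sequence that starts at $x_j$, proves the last assertion. $\square$

Condition (19) is computable. Any proposed forcing term can be made to satisfy it by taking its minimum with $\tau t_{k-1}/\|PF(x_k)\|$, and no estimate of a condition number is involved.

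If $PF$ is monotone, then $\bar\gamma=0$ in case (a), and the radius no longer contains $\beta$. In fact, a bounded inverse is then unnecessary.

**Corollary 4.1.** *Let $F$ be a continuously differentiable monotone map from a neighbourhood of a ball $S=\{x:\|x-x^*\|\le\omega\}$ of a real Hilbert space into that space, with $F(x^*)=0$. Suppose that $F'(x^*)$ is injective and that (18) holds with $E$ continuous. Let $P=I$ and $0<\theta_k<1$, let (19) hold with $0<\tau<1/2$, and let $s_k$ be the first GMRES iterate that satisfies (2). There is a constant $C$, depending only on $\tau$, such that for $\|x_0-x^*\|\le\min\{\omega,1/\Lambda^*\}/C$ the iterates are well defined and converge in norm to $x^*$, or reach it.*

*Proof.* We use case (a), in which $\mu(F'(x))=0$ on $S$. Take $B$ as in the preceding proof. The relations (20) still hold there, and injectivity shows that $x^*$ is the only zero in $B$.

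To see that the inner iteration terminates, let $J=J_k$, $b=Jd_k$ and $a>0$. For small $\xi>0$ we have $\|I-\xi(J+a)\|<1$, so $R_J(a)$ is a norm limit of polynomials in $J$. The GMRES residual norms therefore have a limit not exceeding

$$\|b-JR_J(a)b\|=a\|JR_J(a)d_k\|\le2a\|d_k\|.$$

As $a$ is arbitrary, the positive tolerance $t_k$ is reached. Take $C=4/\varepsilon^2$. Corollary 3.1 with $\bar\mu=0$ then shows inductively that all iterates lie in $B$.

Suppose that $\rho=\limsup\|e_k\|>0$. Put $M=3\rho/2$, and choose $j$ such that $\|e_k\|\le M$ for $k\ge j$. A bounded monotone linear operator has the same kernel as its adjoint, so $A$ has dense range. Since $\|aR_A(a)\|\le1$ and $\|aR_A(a)A\|\le2a$, it follows that $aR_A(a)e_j\to0$ as $a\to0^+$. For all large $K$, Theorem 3.1 thus applies to the steps $j,\dots,K-1$. It gives $\|e_K\|\le3\rho/4$, a contradiction. $\square$

In the theory of ill-posed problems, (18) is known as a range invariance condition ([17]). Corollary 4.1 concerns exact data and needs no source condition on $x_0-x^*$. For GMRES applied to linear ill-posed problems, see [18].

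We now turn to arbitrary forcing terms, constant ones included, and replace (18) by the classical condition

$$\beta\,\|P(F'(x)-F'(x^*))\|\le\Lambda\|x-x^*\|,\qquad x\in S. \tag{22}$$

It implies (18) with $\Lambda^*=\Lambda$. The numerical range is now needed only at $x^*$, and the inner iteration may continue after (2) has been met.

**Theorem 4.2.** *Let $(\Omega,\tau)$ be admissible and let (22) hold. Let $s_k$ be any GMRES iterate that satisfies (2), where $\theta_k\le\theta\le\tau$. Put*

$$\gamma=\beta\mu(A),\qquad \kappa=\operatorname{cond}(A),\qquad \chi=1+\min\{\gamma,\theta\kappa\}.$$

*There are constants $C$ and $\tau'<1$, depending only on $(\Omega,\tau)$, with the following property. If*

$$\|x_0-x^*\|\le\frac{\min\{\omega,1/\Lambda\}}{C\chi}, \tag{23}$$

*then the iterates are well defined and converge to $x^*$, or reach it, and*

$$\|A(x_{k+1}-x^*)\|\le\tau'\|A(x_k-x^*)\|,\qquad \|x_k-x^*\|\le C\chi\|x_j-x^*\|\quad(0\le j\le k). \tag{24}$$

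*Proof.* Choose $\tau'>\tau$ such that $(\Omega,\tau')$ is admissible, and let $\varepsilon$ and $C_1$ belong to this pair. Choose $\eta\in(0,\varepsilon/2]$ so small that

$$\frac{\tau(1+\eta)+2\eta}{1-\eta}\le\tau',\qquad \frac{\tau(1+\eta)(1+2\eta)}{1-\eta}\le\tau'. \tag{25}$$

Suppose that $x_0,\dots,x_{K-1}$ differ from $x^*$ and lie in the closed ball $B$ about $x^*$ of radius $\min\{\omega,\eta/\Lambda\}$. For $k<K$ we then have (20) and $\|E_k\|\le\varepsilon$. Moreover, $-PF(x_k)=G_ke_k$ with $G_k=\int_0^1PF'(x^*-ue_k)\,du$, and both $J_k$ and $G_k$ are within $\eta/\beta$ of $A$. The identity $J_ke_{k+1}=r_k+(J_k-G_k)e_k$ and the bound $\|y\|\le\beta\|Ay\|$ give

$$(1-\eta)\|Ae_{k+1}\|\le\|r_k\|+2\eta\|e_k\|/\beta,\qquad \|r_k\|\le\theta(1+\eta)\|Ae_k\|. \tag{26}$$

By (25), the first inequality in (24) holds for $k<K$. In particular,

$$\|e_K\|\le\beta\|Ae_1\|\le(1+2\theta\kappa)\delta. \tag{27}$$

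To obtain a bound in terms of $\gamma$, put

$$\bar\mu=(1+\gamma)/\beta,\qquad t_k=\|r_k\|,\qquad M_1=2\delta/\varepsilon,\qquad T=C_1\bar\mu\delta .$$

Then $\mu(A)\le\bar\mu$, $\mu(J_k)\le\bar\mu$ and $M_1/\beta\le T$. Let $l$ be the first index below $K$ with $t_l<T$, or $l=K$ if there is none. We claim that $\|e_k\|\le M_1$ for $k\le l$.

Assume that this holds up to some index $k<l$. For $j<k$ we have $\|e_j\|/\beta\le T\le t_j$, so (25) and (26) give $t_{j+1}\le\tau't_j$. Thus the first $k+1$ steps satisfy (12) with $\tau'$, and Corollary 3.1 yields $\|e_{k+1}\|\le M_1$. This proves the claim.

If $l<K$, then (26) gives $\|Ae_{l+1}\|\le2T$, and hence $\|e_K\|\le2\beta T$. If $l=K$, then $\|e_K\|\le M_1\le\beta T$. In both cases

$$\|e_K\|\le2C_1(1+\gamma)\delta. \tag{28}$$

Together, (27) and (28) show that $\|e_K\|\le2C_1\chi\delta$. With $C=2C_1/\eta$, condition (23) implies $x_K\in B$, so all iterates lie in $B$ by induction. The first inequality in (24) now gives convergence. The second follows by applying (27) and (28) to the sequence that starts at $x_j$. $\square$

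If $A$ has a positive semidefinite symmetric part, then $\chi=1$ in case (a), and any constant forcing term below $1/2$ preserves the order $1/\Lambda$ of Newton's radius. If $A$ is symmetric, or if $W(A)$ lies in a fixed sector of opening less than $\pi$ about the positive axis, the same holds for any constant forcing term below one. By Example 2.1, these conclusions depend on the use of GMRES and cannot be derived from (2). Note also that (24) bounds the total growth of the Euclidean error. It does not assert that this error decreases at every step.

As an application, consider the equation

$$F(x)=x-h(Zx+w(x))-y=0,$$

which arises in backward differentiation formulas for a semilinear stiff system. Suppose that $Z+Z^T$ is negative semidefinite, that $h\|w'\|\le1/2$, and that $w'$ has Lipschitz constant $L_w$ on $\mathbb R^N$. With $P=I$ we have $\gamma=0$ and $\beta\le2$, and we may take $\Lambda=2hL_w$. A constant forcing term below $1/2$ therefore gives convergence for $\|x_0-x^*\|\le1/(2ChL_w)$, whatever the norm, dimension or departure from normality of $Z$. For the same problem, Theorem 2.1 requires forcing terms smaller than $1/\operatorname{cond}(F'(x_k))$.

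### 5. SHARPNESS OF THE CONDITIONS

In this section $\Omega$ is the right half-plane, $\theta_k=\theta\in(0,1/2)$, and GMRES stops at the first iterate that satisfies (2). Both results rest on one linear system. For $g\ge1$ put

$$A=\begin{pmatrix}0&-1&0\\ g&1&0\\ 0&0&\lambda\end{pmatrix},\qquad b=\begin{pmatrix}0\\ g\\ \sigma\end{pmatrix},\qquad \lambda=\frac{20g}\theta,\qquad \sigma=g\sqrt{\frac{0.64}{\theta^2}-1}. \tag{29}$$

Then $\lambda\ge40g$, $\sigma\ge g$ and $\theta\|b\|=0.8g$. The solution $d=(1,0,\sigma/\lambda)^T$ of $Ad=b$ has norm at most $1.001$. Direct computation gives

$$\|A^{-1}\|\le\sqrt3,\qquad \mu(A)\le\frac{g-1}2,\qquad \theta\operatorname{cond}(A)\le35g. \tag{30}$$

The first GMRES iterate fails the test, because for every real $\xi$,

$$\|b-\xi Ab\|^2\ge g^2\big[(1-\xi)^2+(1-\xi\lambda)^2\big]\ge g^2\,\frac{(\lambda-1)^2}{1+\lambda^2}>0.9g^2.$$

The vectors $Ab$ and $A^2b$ are independent, and both are orthogonal to

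$$u=\Big(1+\frac{g-1}\lambda,\ \ 1-\frac1\lambda,\ \ \frac{g^2}{\lambda^2\sigma}\Big)^T.$$

The second residual is therefore $r=\langle b,u\rangle u/\|u\|^2$. Since $0.975g\le\langle b,u\rangle\le g$ and $1.95\le\|u\|^2\le2.06$, we obtain

$$\|r\|\le0.72g,\qquad r^{(1)}\ge0.47g,\qquad r^{(2)}\ge0.46g. \tag{31}$$

Thus the second iterate is accepted. Its error $e=A^{-1}r$ has components

$$e^{(1)}=(r^{(1)}+r^{(2)})/g,\qquad e^{(2)}=-r^{(1)}. \tag{32}$$

**Theorem 5.1.** *For every $\theta\in(0,1/2)$ and $g\ge1$ there are a quadratic map $F:\mathbb R^3\to\mathbb R^3$ and a point $x_0$ with the following properties. With $P=I$ and $x^*=0$, condition (22) holds on $\mathbb R^3$, and*

$$\gamma\le g,\qquad \theta\kappa\le35g,\qquad \Lambda\|x_0-x^*\|\le12/g.$$

*The first Newton–GMRES iterate $x_1$ is a zero of $F$ different from $x^*$, and $\|x_1-x^*\|\ge0.46\,g\,\|x_0-x^*\|$.*

*Proof.* Let $F(x)=Ax+(x^{(2)}/r^{(1)})^2\,r$ and $x_0=-d$. Since $x_0^{(2)}=0$, we have $F(x_0)=-b$ and $F'(x_0)=A$. Hence $x_1=-e$. By (32), $F(x_1)=-r+r=0$ and $\|x_1\|\ge0.47g$. The Jacobian has Lipschitz constant $2\|r\|/(r^{(1)})^2\le6.6/g$, so we may take $\Lambda=6.6\sqrt3/g$. The remaining bounds follow from (30) and $\|d\|\le1.001$. $\square$

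Consider all problems on $\mathbb R^N$, with $N$ arbitrary, that satisfy (22) everywhere and have $\gamma\le\gamma_0$ and $\kappa\le\kappa_0$. Put $\chi_0=1+\min\{\gamma_0,\theta\kappa_0\}$. For $\theta\le\tau<1/2$, the worst-case radius of convergence $\delta^*$ in this class satisfies

$$\frac1{C\chi_0\Lambda}\le\delta^*\le\frac{432}{\chi_0\Lambda},$$

where $C$ depends only on $\tau$. The lower bound is Theorem 4.2. For $\chi_0\ge36$, the upper bound is Theorem 5.1 with $g=(\chi_0-1)/35$. For $\chi_0<36$, it follows from the scalar map $x-\Lambda x^2/2$, which has a second zero at $2/\Lambda$.

Finally, we show that the assumption of a fixed scaling cannot simply be dropped.

**Theorem 5.2.** *Let $F(x)=x$ on $\mathbb R^3$. For every $\theta\in(0,1/2)$ and every $x_0\ne0$ there are scalings $P_k$, with positive semidefinite symmetric parts and $\theta\operatorname{cond}(P_k)\le35$, for which the Newton–GMRES iterates satisfy $\|x_{k+1}\|\ge1.03\,\|x_k\|$ for all $k$.*

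*Proof.* Take $g=1$ in (29), so that $\mu(A)=0$. By (31) and (32), $\|e\|^2\ge0.93^2+0.47^2$, and therefore $\|e\|\ge1.03\|d\|$. Given $x_k\ne0$, choose an orthogonal matrix $U_k$ and a number $c_k>0$ with $x_k=-c_kU_kd$, and put $P_k=U_kAU_k^T$. The $k$-th scaled Newton equation is then a rotated multiple of (29). Hence $x_{k+1}=-c_kU_ke$, and the assertion follows. $\square$

For freely varying scalings, therefore, the restriction of [3] on $\theta_k\operatorname{cond}(P_kF'(x_k))$ has the right order, even when GMRES is used and every scaled system is monotone. For a fixed scaling and forcing terms uniformly below $1/2$, Theorem 4.2 removes it.
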